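\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Exam}{Example}
\newtheorem{Alg}{Algorithm}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\overline{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Asymptotic Pareto Optimality of Selfish Delay Control in Dense Interference Networks with Positive Semidefinite Gains and Balanced Energy Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interfering links with finite data buffers, energy harvesters, finite batteries and grid power budgets. Each transmitter minimizes its own average delay from local observations. We compare the outcome with that of a centralized controller which sees every channel, queue and battery. The network is dense: each cross gain tends to zero, while the total interference may be any bounded multiple of the noise. We assume that interference is treated as noise, that fading is bounded, that power is continuous and updated many times per frame, that the budgets bind, and that the energy supplies are balanced among neighbors and have large batteries.

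We prove that if the cross-gain matrix is close to a symmetric positive semidefinite matrix, then approximate Nash equilibria exist, and {\em all} of them are asymptotically Pareto optimal among {\em centralized} policies. This includes history-dependent and correlated equilibria, and the error does not depend on the number of links. For identical links with equal cross gains, selfish play attains the centralized minimum of the average delay in the limit. For grid-powered links, the delays of any centralized policy are asymptotically matched, on average over the links, by all equilibria after a reallocation of the same noise-weighted total power. For networks described by a symmetric positive matrix of gains between groups of links, positive semidefiniteness is also necessary for the efficiency theorem.
\end{abstract}

\section{Introduction}
Power control for delay is well understood on an isolated link \cite{BG}. In an interference network the queues are coupled, and the optimal controller depends on the state of the whole network. Huang and Lau \cite{HL} studied transmitters that draw on both a renewable source and the grid and that observe only local state. They proposed policy gradient algorithms for a cooperative formulation and for a non-cooperative partially observable stochastic game (POSG). Their guarantees concern local optima and, under weak coupling, neighborhoods of local equilibria. In their simulations the selfish and cooperative delays nearly coincide. This raises two questions. Why should selfishness cost so little? And how far is either solution from the best centralized controller?

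Existing theory gives reasons to expect a loss. Static interference games can be very inefficient, and their repeated versions have many equilibria \cite{EPT,DP}. Correlating the users' decisions can strictly improve on independent decisions \cite{Neely}. Mean-field methods produce approximate equilibria of large power control games \cite{HCM}, but mean-field equilibria are inefficient in general \cite{CR}. For strategic queues, the guarantees of \cite{GT} concern stability with extra capacity. The energy-delay game of \cite{ZSD} does not adapt power to the queue state.

Work on decentralized control and learning usually limits the coupling. It assumes weak interaction \cite{ZCLL,HMS} or independent local dynamics \cite{Etesami,JK}. Even in a cooperative network, policy gradient can converge to a suboptimal point \cite{ZMSW}. We know of no earlier theorem showing that selfish queue-aware control reaches the centralized delay optimum when the total interference does not vanish. Three obstacles stand in the way.

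\begin{itemize}
\item {\bf The Strength of Centralized Control:} A central scheduler can silence one region to help another, and it can time its decisions to all the queues and fades. A lower bound must cover every such scheme.
\item {\bf The Multiplicity of Equilibria:} Users with memory can oscillate together and can punish one another. Exhibiting one stationary equilibrium says nothing about the others.
\item {\bf Finite Energy Storage:} A user must survive long bursts of interference, although its battery cannot save all the energy harvested during the quiet periods.
\end{itemize}

We overcome these obstacles in dense networks. Each cross gain is at most a small number $\eta$, but the sum of the cross gains at a receiver may be any constant, as in the large-system limit of spread-spectrum networks \cite{TH}. Our model has bounded fading, continuous power, no circuit power, and policies with memory. Remark~\ref{rem:model} lists its differences from \cite{HL}.

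Let $d_k^*$ be the optimal delay of link $k$ alone, against the constant interference that results when all users spend their budgets. Our results are as follows.
\begin{enumerate}
\item If the budgets bind and the cross-gain matrix is close to positive semidefinite, no centralized policy improves appreciably on an explicit weighted average of the $d_k^*$ (Theorem~\ref{thm:lower}).
\item With large batteries, an approximate equilibrium attains the delays $d_k^*$ (Theorem~\ref{thm:exist}). If, in addition, power updates are fast, supplies are balanced and $\eta$ is small relative to the inverse frame length, then each user can secure nearly $d_k^*$ {\em whatever local policies the others use} (Theorem~\ref{thm:safe}).
\item Under all these conditions, every equilibrium is nearly Pareto optimal among centralized policies (Theorem~\ref{thm:main}). For grid-powered links, every centralized operating point can be approached by reallocating the budgets (Theorem~\ref{thm:second}).
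\item For symmetric positive gains between groups of links, one negative eigenvalue is enough to destroy efficiency for suitable traffic and noise (Theorem~\ref{thm:necessary}).
\end{enumerate}
In this regime, therefore, the value of coordination is decided by the sign of the least eigenvalue of the gain matrix, and a large total interference is not itself an obstacle.

Several ingredients have precedents. Convexity of the static feasible SINR region for positive semidefinite gains is known \cite{Friedland,SWB}, and Lemma~\ref{lem:identity} is a supporting-hyperplane form of that convexity. Theorem~\ref{thm:exist} follows the idea of mean-field and oblivious equilibria \cite{HCM,WBV}. The inner loop of Algorithm~\ref{alg:track} is the Foschini--Miljanic update \cite{FM}, although we use it against arbitrary interference, where it need not converge. The principle that noise hides a small player from punishment comes from \cite{Green,FLP}.

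\section{System Model}
There are $K$ links. Time is divided into frames $t=0,1,\dots$ of unit length. A frame has $n\ge1$ power control slots, and a slot has $m\ge2$ symbols. Data is measured in nats divided by the number of symbols per frame. We write $a\wedge b=\min(a,b)$.

\subsection{Physical Layer Model}
In slot $i$ of frame $t$, transmitter $k$ uses power $p_k(t,i)\ge0$. The interference-plus-noise level at receiver $k$ is
\begin{equation}
J_k(t,i)=N_k+\sum_{j\ne k}L_{kj}H_{kj}(t)p_j(t,i).
\end{equation}
Here $N_k$ is the noise power, $L_{kj}\ge0$ is a path gain, and $H_{kj}(t)$ is fading with mean one. We set $L_{kk}=0$ and $\eta=\max_{k,j}L_{kj}$, and we assume $\eta>0$.

The empirical interference-plus-noise power in the slot is $Y_k(t,i)=\Gamma_k(t,i)J_k(t,i)$. The factor $\Gamma_k(t,i)$ has the gamma law with shape $m$ and mean one, which is the law of the average energy of $m$ standard complex Gaussian symbols. Thus $\E|\Gamma-1|\le m^{-1/2}$ and $\E[1/\Gamma]\le1+2/m$. With direct gain $h_k(t)$, the service offered in frame $t$ is
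\begin{equation}
R_k(t)=\frac1n\sum_{i=1}^n\log\Big(1+\frac{h_k(t)p_k(t,i)}{Y_k(t,i)}\Big).
\end{equation}

\subsection{Data Source Model and Queue Dynamics}
An amount $A_k(t)\ge0$ of data arrives at the end of frame $t$. The buffer has size $N_k^Q$, and
\begin{equation}
Q_k(t+1)=\big([Q_k(t)-R_k(t)]^++A_k(t)\big)\wedge N_k^Q .
\end{equation}
For a process $Z$ put $\langle Z\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Z(t)$. The {\em delay} of link $k$ is $\T_k=\langle f_k(Q_k)\rangle$ for a given function $f_k$. The standard choice, used in \cite{HL}, is $f_k(q)=q/\E A_k$.

\subsection{Power Consumption Model with Renewable Energy}
The energy $P_k(t)=\frac1n\sum_ip_k(t,i)$ used in a frame is the sum of a battery part $P_{k,e}(t)\ge0$ and a grid part $P_{k,ac}(t)\ge0$. The battery has size $N_k^E$, starts empty, and receives a harvest $X_k(t)$ of mean $\overline X_k$ at the end of each frame. The grid allowance is $P_k^0$ per frame, and unused allowance is carried forward:
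\begin{gather}
P_{k,e}(t)\le E_k(t),\qquad E_k(t+1)=\big(E_k(t)-P_{k,e}(t)+X_k(t)\big)\wedge N_k^E,\label{eq:battery}\\
\sum_{t<T}P_{k,ac}(t)\le TP_k^0\quad\text{for every }T.\label{eq:grid}
\end{gather}
These constraints imply
\begin{equation}\label{eq:avg}
\langle P_k\rangle\le p_k^*:=P_k^0+\overline X_k .
\end{equation}
If $X_k\equiv0$, the battery stays empty, and we may assign it any size.

\begin{assumption}[Statistics and Uniform Bounds]\label{ass:basic}
The variables $h_k(t)$, $H_{kj}(t)$, $A_k(t)$, $X_k(t)$ and $\Gamma_k(t,i)$ are mutually independent, and their laws do not depend on $t$. For some $C_0\ge1$:
\begin{enumerate}
\item $N_k$, $p_k^*$ and $h_k(t)$ lie in $[1/C_0,C_0]$;
\item $H_{kj}(t)$, $X_k(t)$, $N_k^Q$ and all row and column sums of $L$ lie in $[0,C_0]$;
\item $f_k$ is nondecreasing and $C_0$-Lipschitz, with $f_k(0)=0$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:basic} holds throughout. The symbols $C$ and $\eps_0$ denote positive constants that depend only on $C_0$, and $C$ may change from line to line. In particular, they do not depend on $K$, $n$, $m$ or the battery sizes. Since $C_0$ is arbitrary, the total interference need not be weak.

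\begin{Rem}[Relation to the Model of \cite{HL}]\label{rem:model}
The queue and battery dynamics are those of \cite{HL}. That paper has finitely many power levels, a circuit power, one decision per frame and memoryless policies. We use continuous power without a circuit cost, $n$ decisions per frame, the factor $\Gamma$, and policies with memory. We also enforce the grid budget along every path, so that a user's feasibility does not depend on the other users' policies.
\end{Rem}

\section{Delay Optimal Power Control}
\subsection{Control Policies}
\begin{Def}[Local and Centralized Policies]
A {\em local policy} $\Omega_k$ chooses the power of link $k$ and its source, subject to \eqref{eq:battery} and \eqref{eq:grid}. It may use the current and past values of $Q_k$, $E_k$, $h_k$ and $(H_{kj})_j$, the past values of $A_k$, $X_k$ and $Y_k$, and private randomization. It may also use an initial signal. The initial signals of different users may be correlated, but they are independent of the variables in Assumption~\ref{ass:basic}.

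A {\em centralized policy} chooses all the powers from the pooled information of all the links. It need only satisfy \eqref{eq:avg}.
\end{Def}

The centralized controller thus has, in effect, unlimited storage. We write $\F_t$ for the $\sigma$-field of everything realized before frame $t$. It does not include the fading of frame $t$.

\subsection{The Single-Link Benchmark}
Against unit noise, serving $r$ units of data at gain $h$ takes power $c(h,r)=(e^r-1)/h$. Let $\mathcal M_k$ be the set of laws $\mu$ of triples $(q,h,r)$, with $q,r\in[0,N_k^Q]$, that satisfy two conditions:
\begin{itemize}
\item $h$ has the law of $h_k$ and is independent of $q$;
\item $([q-r]^++A_k)\wedge N_k^Q$ has the same law as $q$, where $A_k$ is independent of $(q,h,r)$.
\end{itemize}
The power-delay curve of the isolated link is
\begin{equation}
d_k(s)=\min\{\E_\mu f_k(q):\ \mu\in\mathcal M_k,\ \E_\mu c(h,r)\le s\},\qquad s\ge0 .
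\end{equation}
In the network, define the {\em normalized power} of link $k$ by $\sigma_k(t)=c(h_k(t),R_k(t)\wedge N_k^Q)$. It is at most $C$.

\begin{Lem}[Single-Link Bound]\label{lem:single}
The function $d_k$ is convex and nonincreasing, takes values in $[0,C]$, and satisfies
\begin{equation}\label{eq:dcont}
d_k(s)\le d_k(s')+C[1-s/s']^+\qquad(s\ge0,\ s'>0).
\end{equation}
Under any centralized policy, $\T_k\ge d_k(\bar\sigma_k)$ for every subsequential limit $\bar\sigma_k$ of $\frac1T\sum_{t<T}\E\sigma_k(t)$.
\end{Lem}
\begin{IEEEproof}See Appendix~\ref{app:single}.\end{IEEEproof}

Define
\begin{equation}
J_k^*=N_k+(Lp^*)_k,\qquad s_k^*=p_k^*/J_k^*,\qquad d_k^*=d_k(s_k^*).
\end{equation}
Both $J_k^*$ and $s_k^*$ lie in $[1/C,C]$. Let $-\gamma_k$ be the left derivative of $d_k$ at $s_k^*$, so that $\gamma_k$ is a Lagrange multiplier for the isolated link. Convexity gives $0\le\gamma_k\le d_k(0)/s_k^*\le C$.

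\begin{assumption}[Binding Budgets]\label{ass:bind}
$\gamma_k>0$ for every $k$.
\end{assumption}

This holds if $f_k$ is strictly increasing, $\Pr\{A_k<N_k^Q\}>0$, and the budget is too small to empty the queue in every frame:
\begin{equation}\label{eq:bind}
s_k^*<\E\big[e^{A_k\wedge N_k^Q}-1\big]\,\E[1/h_k].
\end{equation}
Appendix~\ref{app:single} verifies this. Under Assumption~\ref{ass:bind} we use the weights
\begin{equation}\label{eq:beta}
\beta_k=\frac{(J_k^*)^2/\gamma_k}{\sum_j(J_j^*)^2/\gamma_j}.
\end{equation}

\subsection{Problem Formulation}
\begin{Prob}[Centralized Control]
Find $\T^{\rm cen}_\beta$, the infimum of $\sum_k\beta_k\T_k$ over all centralized policies.
\end{Prob}

\begin{Prob}[Non-Cooperative POSG]
Each link chooses a local policy to minimize its own delay. A profile $\Omega$ is a {\em $\rho$-equilibrium} if $\T_k(\Omega)\le\T_k(\Omega_k',\Omega_{-k})+\rho$ for every $k$ and every local policy $\Omega'_k$.
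\end{Prob}

The optimum of the cooperative problem with local policies lies between $\T^{\rm cen}_\beta$ and the weighted delay of any equilibrium. Closing the gap between the two problems therefore settles the cooperative problem as well, for the weights $\beta$.

\section{A Lower Bound for Centralized Control}
For a matrix $Z$ let $\|Z\|_{\infty\to1}=\max\{\|Zx\|_1:x\in[-1,1]^K\}$.

\begin{Def}[Distance from Positive Semidefiniteness]\label{def:delta}
Let $\delta$ be the minimum of $\frac1K\|L-G\|_{\infty\to1}$ over symmetric positive semidefinite matrices $G$ with nonnegative entries and row sums at most $2C_0$.
\end{Def}

\begin{Exam}[Equal Cross Gains]\label{ex:equal}
Suppose $L_{kj}=\eta$ for all $j\ne k$, which is the gain pattern simulated in \cite{HL}. The choice $G=L+\eta I$ gives $\delta\le\eta$. If the links are identical, then $\beta_k=1/K$.
\end{Exam}

\begin{Exam}[Short Links in Space]
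Place transmitter $k$ at $x_k$ and its receiver at $y_k$, with $|x_k-y_k|\le r_0$. For $j\ne k$ let $L_{kj}=\eta_0\varphi(|y_k-x_j|)$, where $\eta_0$ is an attenuation due to spreading or antenna gain. Take $\varphi(d)=(1+d)^{-a}$ or $\varphi(d)=(1+d^2)^{-a/2}$, with $a>0$. Both functions are mixtures of Gaussians $e^{-ud^2}$, so $G_{kj}=\eta_0\varphi(|x_k-x_j|)$ is positive semidefinite. Since $\log\varphi$ is $a$-Lipschitz, we get $\delta\le\eta_0+C_0(e^{ar_0}-1)$ for small $\eta_0$ and $r_0$.
\end{Exam}

The lower bound rests on a deterministic inequality, which can be applied in each slot regardless of how the powers were chosen.

\begin{Lem}[Supporting Hyperplane]\label{lem:identity}
Let $G$ be symmetric with nonnegative entries, and let $N,p,q$ be nonnegative vectors. Suppose that $J=N+Gp$ and $J'=N+Gq$ are positive. Put $S=\diag(p_k/J_k)$ and $x=p-q$. Then
\begin{equation}\label{eq:identity}
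N^\top x-\sum_k(J_k')^2\Big(\frac{p_k}{J_k}-\frac{q_k}{J_k'}\Big)=x^\top(G-GSG)x .
\end{equation}
If $G$ is positive semidefinite, the right side is nonnegative.
\end{Lem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{Thm}[Centralized Lower Bound]\label{thm:lower}
Let $\Delta=(\delta+\sqrt\eta)^{1/3}+1/m$. Under Assumptions~\ref{ass:basic} and~\ref{ass:bind}, for every $n$,
\begin{equation}
\T^{\rm cen}_\beta\ge\sum_k\beta_kd_k^*-C\Delta .
\end{equation}
\end{Thm}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\section{Decentralized Solution for the Non-Cooperative POSG}
Fix an accuracy $\eps\in(0,\eps_0]$ and put $W=\lceil\eps^{-2}\rceil$. The first three subsections require neither symmetry nor positive semidefiniteness.

\subsection{Virtual Queue and Energy Management}
Each transmitter simulates an isolated link, driven by its own fading and arrivals. The simulation produces a target $s_k(t)$ for the normalized power.

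\begin{Lem}[Virtual Controller]\label{lem:virtual}
From $h_k$, $A_k$ and private randomization alone, link $k$ can causally generate targets $s_k(t)\in[0,C]$ with the following properties.
\begin{enumerate}
\item $\E s_k(t)=s_k^*$, and $|\E[s_k(t)\mid\F_{t-W}]-s_k^*|\le Ce^{-1/\eps}$ for $t\ge W$.
\item If $R_k(t)\ge\log(1+h_k(t)s_k(t))-e(t)$ for a nonnegative process $e$, then $\T_k\le d_k^*+C\eps+C\langle e\rangle/\eps$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}See Appendix~\ref{app:virtual}.\end{IEEEproof}

In both algorithms below, the link requests an energy $u(t)$ in frame $t$. The request is met first from the battery and then from the grid allowance. Let $v(t)$ be the part that remains unmet.

\begin{Lem}[Unmet Energy]\label{lem:energy}
Suppose that, for a constant $B\ge0$ and all $a\le b$,
\begin{equation}\label{eq:window}
\sum_{t=a}^b\big(u(t)-X_k(t)\big)\le B+\sum_{t=a}^b\big(y(t)+z(t)\big),
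\end{equation}
where the processes $y$ and $z$ satisfy the following conditions.
\begin{enumerate}
\item $y(t)\ge0$, and $\sum_{t<T}y(t)\le TP_k^0$ for every $T$.
\item $z(t)$ is $\F_{t+1}$-measurable, $|z(t)|\le Z$, and $\E[z(t)\mid\F_{t-W}]\le\theta$ for $t\ge W$, where $\theta\ge0$.
\end{enumerate}
If $\ell$ is a positive integer with $N_k^E\ge B+C_0+2\ell Z$, then $\langle v\rangle\le\theta+Z\sqrt{(2W+1)/\ell}$.
\end{Lem}
\begin{IEEEproof}See Appendix~\ref{app:virtual}.\end{IEEEproof}

\subsection{Existence of an Approximate Equilibrium}
\begin{Alg}[Oblivious Control]\label{alg:obl}
In frame $t$, request $u(t)=s_k(t)J_k^*$. Transmit at the constant power $u(t)-v(t)$ throughout the frame.
\end{Alg}

\begin{Thm}[Oblivious Equilibrium]\label{thm:exist}
Suppose that Assumption~\ref{ass:basic} holds, $\eta\le\eps^4$, $m\ge\eps^{-4}$, and $N_k^E\ge\eps^{-7}$ for every $k$. If all links use Algorithm~\ref{alg:obl}, then $|\T_k-d_k^*|\le C\eps$ for every $k$, and the profile is a $C\eps$-equilibrium.
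\end{Thm}
\begin{IEEEproof}See Appendix~\ref{app:exist}.\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:exist} hold even for $n=1$. Under their hypotheses, and for small $\delta$, they already show that a profile without any messages nearly attains $\T_\beta^{\rm cen}$.

\subsection{A Guarantee against Arbitrary Neighbors}
To control every equilibrium, we need a policy that works when the interference is far from constant.

\begin{Alg}[Interference Tracking]\label{alg:track}
Let $M=\eps^{-2}$. Put $\widehat Y(t,0)=M$ and $\widehat Y(t,i)=Y_k(t,i)\wedge M$ for $i\ge1$. In slot $i$ of frame $t$, request the power $s_k(t)\widehat Y(t,i-1)$. Transmit as much of it as the remaining energy allows.
\end{Alg}

\begin{assumption}[Balanced Supplies]\label{ass:balance}
For every $k$,
\begin{equation}
P_k^0\ge s_k^*\sum_jL_{kj}P_j^0,\qquad N_k^E\ge s_k^*\sum_jL_{kj}N_j^E+\eps^{-13}.
\end{equation}
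\end{assumption}

\begin{Rem}[When Supplies Are Balanced]\label{rem:balance}
We have $p_k^*-s_k^*(Lp^*)_k=s_k^*N_k\ge1/C$. Hence Assumption~\ref{ass:balance} holds if all links have the same renewable fraction $\overline X_k/p_k^*\in[0,1]$ and $N_k^E=bp_k^*$ for a common $b\ge C\eps^{-13}$. For networks without harvesters it imposes no restriction, because the battery sizes can be assigned freely.
\end{Rem}

\begin{Thm}[Individual Delay Guarantee]\label{thm:safe}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:balance} hold, $n\ge\eps^{-4}$ and $nm\eta\le\eps^{14}$. If link $k$ uses Algorithm~\ref{alg:track}, then $\T_k\le d_k^*+C\eps$ for every choice of local policies by the other links.
\end{Thm}
\begin{IEEEproof}See Appendix~\ref{app:safe}.\end{IEEEproof}

\begin{Rem}[Why Tracking Works]
Stale measurements suffice because the rate is convex in the logarithm of the SINR, and the logarithmic tracking errors telescope. The neighbors cannot concentrate their interference on frames with a large $s_k(t)$, because the virtual controller forgets its state before they can detect it. Finally, their bursts are limited by their own batteries, and link $k$ has enough storage to follow them.
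\end{Rem}

\subsection{Efficiency of Every Equilibrium}
The dense regime at accuracy $\eps$ is
\begin{equation}\label{eq:dense}
n\ge\eps^{-4},\qquad m\ge\eps^{-4},\qquad nm\eta\le\eps^{14},\qquad \delta\le\eps^3 .
\end{equation}

\begin{Thm}[Main Theorem]\label{thm:main}
Suppose that Assumptions~\ref{ass:basic}--\ref{ass:balance} and \eqref{eq:dense} hold, with $\eps\le\eps_0$. Then a $C\eps$-equilibrium exists. Moreover, for every $\rho\ge0$, every $\rho$-equilibrium $\Omega$ satisfies
\begin{equation}\label{eq:main}
\sum_k\beta_k\T_k(\Omega)\le\T_\beta^{\rm cen}+\rho+C\eps,\qquad
\sum_k\beta_k\big|\T_k(\Omega)-d_k^*\big|\le2\rho+C\eps .
\end{equation}
In particular, no centralized policy reduces the delay of every link by more than $\rho+C\eps$.
\end{Thm}
\begin{IEEEproof}
Existence follows from Theorem~\ref{thm:exist}. In a $\rho$-equilibrium, any link could switch to Algorithm~\ref{alg:track}. Theorem~\ref{thm:safe} therefore gives $\T_k(\Omega)-d_k^*\le\rho+C\eps$ for every $k$. Since $\Delta\le C\eps$, Theorem~\ref{thm:lower} yields the first inequality.

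The profile $\Omega$ is itself a centralized policy, so $\sum_k\beta_k(\T_k(\Omega)-d_k^*)\ge-C\eps$. The second inequality now follows from $|a|=2[a]^+-a$.
\end{IEEEproof}

For identical links in Example~\ref{ex:equal}, the first inequality compares the plain average delay of an equilibrium with its centralized minimum. In general, the weights \eqref{eq:beta} are determined by the budgets. For grid-powered links, the other operating points are reached by changing the budgets.

\begin{Thm}[Implementation by Budgets]\label{thm:second}
For every $\theta>0$ there is an $\eps_1>0$, depending only on $\theta$ and $C_0$, with the following property. Suppose that Assumption~\ref{ass:basic} holds, $X_k\equiv0$ for all $k$, and \eqref{eq:dense} holds with $\eps\le\eps_1$. Let $\Pi$ be a centralized policy for which \eqref{eq:avg} is relaxed to $\langle\sum_kN_kP_k\rangle\le\sum_kN_kP_k^0$. Then there are budgets $P_k'$ with $\sum_kN_kP_k'\le\sum_kN_kP_k^0$ under which every $\rho$-equilibrium $\Omega$ satisfies
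\begin{equation}
\frac1K\sum_k\big[\T_k(\Omega)-\T_k(\Pi)\big]^+\le\rho+\theta .
\end{equation}
\end{Thm}
\begin{IEEEproof}See Appendix~\ref{app:second}.\end{IEEEproof}

\section{Necessity of Positive Semidefiniteness}
Let $U$ be a fixed symmetric matrix with positive entries. Form a network with one group of $\nu$ links for each row of $U$. For distinct links $k$ and $j$ in groups $a$ and $b$, set $L_{kj}=U_{ab}/\nu$. Then $\eta=O(1/\nu)$.

If $U$ is positive semidefinite, filling in the diagonal of $L$ shows that $\delta=O(1/\nu)$. The conditions on $\eta$ and $\delta$ in Theorem~\ref{thm:main} then hold for large $\nu$. For every other $U$, the conclusion of that theorem can fail.

\begin{Thm}[A Negative Eigenvalue Makes Coordination Valuable]\label{thm:necessary}
Suppose that $U$ has a negative eigenvalue. Then there are a constant $c_1>0$ and link parameters, all independent of $\nu$, $n$ and $m$, with the following properties. There are no harvesters. For all large $\nu$ and $m$ and every even $n$, Assumptions~\ref{ass:basic} and~\ref{ass:bind} hold, and a fixed periodic schedule within the budgets achieves
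\[
\T_k\le d_k^*-c_1\qquad\text{for every }k .
\]
Consequently, this schedule improves on the equilibrium of Theorem~\ref{thm:exist} by at least $c_1-C\eps$ at every link.
\end{Thm}
\begin{IEEEproof}See Appendix~\ref{app:necessary}.\end{IEEEproof}

\section{Conclusion}
In dense networks with nearly positive semidefinite gains, binding budgets, fast continuous power control and balanced supplies, neither selfishness nor the restriction to local information causes an asymptotic loss of Pareto efficiency in delay. The equilibrium delays are determined by $K$ separate single-link problems, even when interference dominates noise.

The exponents in our bounds are large and have not been optimized. The results should be read as limit theorems, and they give no numerical guarantee at the value $\eta=0.1$ simulated in \cite{HL}. They do not cover small batteries, coarse power levels or circuit power, and they do not assert the convergence of any particular learning algorithm.

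\appendices
\section{Proof of Lemma~\ref{lem:single}}\label{app:single}
The laws in $\mathcal M_k$ live on a compact set. Since the law of $h$ is fixed, both defining conditions are linear in $\mu$ and closed under weak convergence. Hence $\mathcal M_k$ is convex and compact. It contains the law with $q=N_k^Q$ and $r=0$, which uses no power. So $d_k$ is well defined, convex, nonincreasing and bounded by $C_0^2$. For $s\le s'$, convexity gives $d_k(s)\le(s/s')d_k(s')+(1-s/s')d_k(0)$. This proves \eqref{eq:dcont}.

Now fix a policy, and put $r_k(t)=R_k(t)\wedge N_k^Q$. Replacing $R_k$ by $r_k$ does not change the queue recursion. Let $\mu_T$ be the average of the laws of $(Q_k(t),h_k(t),r_k(t))$ over $t<T$. Along the given subsequence, extract a weak limit $\mu$.

The gain $h_k(t)$ is independent of $Q_k(t)$, and $A_k(t)$ is independent of the whole triple. The averaged laws of $Q_k(t)$ and of $Q_k(t+1)$ differ by at most $1/T$ in total variation. Therefore $\mu\in\mathcal M_k$. Since $\E_\mu c=\bar\sigma_k$, we obtain $\T_k\ge\E_\mu f_k(q)\ge d_k(\bar\sigma_k)$.

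Finally, we verify the sufficient condition for Assumption~\ref{ass:bind}. The least value of $d_k$ is $\E f_k(A_k\wedge N_k^Q)$, attained by $r=q$. Suppose that $f_k$ is strictly increasing and $\Pr\{A_k<N_k^Q\}>0$. Any $\mu$ that attains this value has $r\ge q$ almost surely, with $q$ distributed as $A_k\wedge N_k^Q$. Its power is then at least the right side of \eqref{eq:bind}. Thus \eqref{eq:bind} implies $d_k^*>\E f_k(A_k\wedge N_k^Q)$, and convexity gives $\gamma_k>0$.

\section{Proofs of Lemma~\ref{lem:identity} and Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:identity}}
Since $Gx=J-J'$,
\begin{align*}
x^\top Gx&=p^\top J-p^\top J'-q^\top J+q^\top J',\\
x^\top GSGx&=p^\top J-2p^\top J'+\sum_k(J_k')^2p_k/J_k .
\end{align*}
Symmetry gives $p^\top J'-q^\top J=N^\top x$. Subtracting the second line from the first proves \eqref{eq:identity}.

The nonnegative matrix $GS$ satisfies $GSJ=J-N\le J$ with $J$ positive. Its spectral radius is therefore at most $\max_k(1-N_k/J_k)\le1$. If $G$ is positive semidefinite, then $G^{1/2}SG^{1/2}$ has the same eigenvalues as $GS$. Hence
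\[
G-GSG=G^{1/2}\big(I-G^{1/2}SG^{1/2}\big)G^{1/2}\succeq0 .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $G$ attain the minimum in Definition~\ref{def:delta}. Let $L^H$ be the matrix with entries $L_{kj}H_{kj}(t)$, and put $J^G(p)=N+Gp$ and $J^H(p)=N+L^Hp$.

{\em Step 1: Cross fading.} Fix $x,y\in\{-1,1\}^K$. The quantity $y^\top(L^H-L)x$ is a sum of independent centered terms. The squared lengths of their ranges sum to at most $C_0^2\sum_{k,j}L_{kj}^2\le C_0^3\eta K$. Hoeffding's lemma and the maximal inequality for $4^K$ sub-Gaussian variables give $\E\|L^H-L\|_{\infty\to1}\le C\sqrt\eta K$. Thus
\begin{equation}\label{eq:cut}
\E\|L^H-G\|_{\infty\to1}\le CK(\delta+\sqrt\eta).
\end{equation}

{\em Step 2: Truncation.} Fix a centralized policy. Put $M_1=(\delta+\sqrt\eta)^{-1/3}$ and $\hat p_k=p_k\wedge M_1$. For $a\ge0$ we have $\log(1+ap_k)\le\log(1+a\hat p_k)+p_k/M_1$. Truncating the other powers can only lower the interference. By concavity of the logarithm,
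\[
R_k(t)\le\log\Big(1+\frac{h_k(t)}n\sum_i\frac{\hat p_k(t,i)}{\Gamma_k(t,i)J_k^H(\hat p(t,i))}\Big)+\frac{P_k(t)}{M_1}.
\]
The map $r\mapsto c(h,r\wedge N_k^Q)$ is nondecreasing and $C$-Lipschitz. Also, $\Gamma_k(t,i)$ is independent of the fading and of the powers chosen for slot $i$. Therefore
\[
\E\sigma_k(t)\le\frac1n\sum_i\E\frac{\hat p_k(t,i)}{J_k^H(\hat p(t,i))}+C\Big(\frac1{M_1}+\frac1m\Big)\E P_k(t).
\]
In every slot, however $\hat p$ depends on the fading,
\[
\sum_k\Big|\frac{\hat p_k}{J^H_k(\hat p)}-\frac{\hat p_k}{J^G_k(\hat p)}\Big|\le CM_1^2\|L^H-G\|_{\infty\to1}.
\]
Choose a sequence of horizons along which, for every $k$, the expected time averages of $\sigma_k$, $P_k$ and $\hat p_k/J_k^G(\hat p)$ converge. Call the limits $\bar\sigma_k$, $\bar P_k$ and $b_k$. The last two displays and \eqref{eq:cut} give
\begin{equation}\label{eq:sigma}
\sum_k[\bar\sigma_k-b_k]^+\le CK\Delta .
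\end{equation}
The only power constraint used so far is $\langle\sum_kP_k\rangle\le CK$.

{\em Step 3: The supporting hyperplane.} Apply Lemma~\ref{lem:identity} to $\hat p(t,i)$ and any fixed $q\ge0$, and average. Since $\hat p\le p$,
\begin{equation}\label{eq:hyper}
\sum_kJ_k^G(q)^2\Big(b_k-\frac{q_k}{J_k^G(q)}\Big)\le N^\top(\bar P-q).
\end{equation}
For $q=p^*$ the right side is nonpositive. Use \eqref{eq:sigma} to replace $b_k$ by $\bar\sigma_k$. Then replace $J_k^G(p^*)$ by $J_k^*$. The second replacement costs at most $C\delta K\le CK\Delta$, because $\bar\sigma_k\le C$ and $\sum_k|J_k^G(p^*)-J_k^*|\le C\delta K$. We obtain
\[
\sum_k(J_k^*)^2(\bar\sigma_k-s_k^*)\le CK\Delta .
\]
By Lemma~\ref{lem:single}, $\T_k\ge d_k^*-\gamma_k(\bar\sigma_k-s_k^*)$. Multiply by $(J_k^*)^2/\gamma_k$ and sum over $k$. Dividing by $\sum_k(J_k^*)^2/\gamma_k\ge K/C$ completes the proof.

\section{Proofs of Lemmas~\ref{lem:virtual} and~\ref{lem:energy}}\label{app:virtual}
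We omit the index $k$ in this appendix.

\subsection{Proof of Lemma~\ref{lem:virtual}}
Let $c_{\max}=C_0e^{C_0}$, which bounds $c(h,r)$. Let $\mu$ attain $d(s^*-\eps c_{\max})$. The argument is positive for $\eps\le\eps_0$, and \eqref{eq:dcont} gives $\E_\mu f(q)\le d^*+C\eps$.

Draw a virtual queue $\widetilde Q(0)$ from the $q$-marginal of $\mu$. Declare each frame a {\em reset} independently with probability $\eps$. Then proceed as follows.
\begin{itemize}
\item In a frame without a reset, draw $\tilde r(t)$ from the conditional law of $r$ under $\mu$, given $(q,h)=(\widetilde Q(t),h(t))$. Set $\widetilde Q(t+1)=([\widetilde Q(t)-\tilde r(t)]^++A(t))\wedge N^Q$.
\item In a reset frame, put $\tilde r(t)=N^Q$. Draw a fresh triple $(q',h',r')$ from $\mu$, and set $\widetilde Q(t+1)=([q'-r']^++A(t))\wedge N^Q$.
\end{itemize}
In both cases $\widetilde Q(t+1)$ has the $q$-marginal of $\mu$ as its law. Hence $\E c(h(t),\tilde r(t))$ does not depend on $t$ and is at most $s^*$. Let $s(t)$ be $c(h(t),\tilde r(t))$ plus the nonnegative constant that makes its mean $s^*$.

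Condition on $\F_{t-W}$ and on the occurrence of a reset in frames $t-W,\dots,t-1$. Then $s(t)$ has its unconditional law. The probability of no such reset is $(1-\eps)^W\le e^{-1/\eps}$. This proves the first property.

For the second, note that $R(t)\ge\tilde r(t)-e(t)$, and put $D(t)=[Q(t)-\widetilde Q(t)]^+$. Without a reset, $D(t+1)\le D(t)+e(t)$. With a reset, at most $e(t)$ of the real queue is left unserved, so $D(t+1)\le e(t)$. The reset decision is independent of $D(t)$, and therefore
\[
\E D(t+1)\le(1-\eps)\E D(t)+\E e(t).
\]
Thus $\langle D\rangle\le\langle e\rangle/\eps$. The bound $f(Q)\le f(\widetilde Q)+C_0D$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:energy}}
Let $w(t)=[u(t)-E(t)]^+$ be the request passed to the grid. Divide time into consecutive blocks of $\ell$ frames. Let $\Sigma(T)$ be the sum of $[\sum_{t\in I}z(t)]^+$ over the blocks $I$ contained in $[0,T)$.

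Separately, partition $[0,T)$ into intervals, starting a new interval whenever $E(t)=N^E$. Consider an interval that starts at $a$ and whose last frame with $w>0$ is $b$. No energy overflows at the ends of frames $a,\dots,b-1$, and the battery is emptied in frame $b$. Conservation of energy and \eqref{eq:window} give
\[
\sum_{t=a}^bw(t)=\sum_{t=a}^bu(t)-\sum_{t=a}^{b-1}X(t)-E(a)\le B+C_0-E(a)+\sum_{t=a}^b\big(y(t)+z(t)\big).
\]
The incomplete blocks at the two ends of $[a,b]$ contribute at most $2\ell Z$ to the sum of $z$. Every interval except the first has $E(a)=N^E\ge B+C_0+2\ell Z$. Summing over the intervals and using $y\ge0$, we get
\[
\sum_{t<T}w(t)\le N^E+TP^0+\Sigma(T)\qquad\text{for every }T .
\]
Let $t_1$ be the last frame before $T$ with $v(t_1)>0$, if there is one. The grid allowance is exhausted in that frame. Hence
\begin{equation}\label{eq:unmet}
\sum_{t<T}v(t)=\sum_{t\le t_1}w(t)-(t_1+1)P^0\le N^E+\Sigma(T).
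\end{equation}

The variables $z(t)-\E[z(t)\mid\F_{t-W}]$ have second moments at most $Z^2$. They are orthogonal when their indices differ by more than $W$. So every block $I$ that starts after frame $W$ satisfies
\[
\E\Big[\sum_{t\in I}z(t)\Big]^+\le\ell\theta+Z\sqrt{\ell(2W+1)}.
\]
Take expectations in \eqref{eq:unmet}, divide by $T$, and let $T\to\infty$.

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
{\em Step 1: Energy.} Apply Lemma~\ref{lem:energy} to link $j$ with $B=0$, $y(t)=P_j^0$ and
\[
z(t)=\big(s_j(t)-s_j^*\big)J_j^*-\big(X_j(t)-\overline X_j\big).
\]
We may take $Z=C$, $\theta=Ce^{-1/\eps}$ and $\ell=\lceil\eps^{-6}\rceil$. The battery is large enough when $\eps\le\eps_0$. We get $\langle v_j\rangle\le C\eps^2$.

{\em Step 2: Interference.} The level $J_k$ is constant within each frame. The variables $H_{kj}(t)s_j(t)J_j^*$ are bounded, are independent over $j$, and have means $p_j^*$. Since $\sum_jL_{kj}^2\le C_0\eta$,
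\begin{equation}\label{eq:conc}
\langle|J_k-J_k^*|\rangle\le C\sqrt\eta+C\sum_jL_{kj}\langle v_j\rangle\le C\eps^2 .
\end{equation}
The powers of the other links do not depend on the behavior of link $k$. So \eqref{eq:conc} also holds when link $k$ deviates.

{\em Step 3: Delay.} In each slot,
\[
\log\Big(1+\frac{h_k(s_kJ_k^*-v_k)}{Y_k}\Big)\ge\log(1+h_ks_k)-\Big|\frac{Y_k}{J_k^*}-1\Big|-\frac{h_kv_k}{Y_k}.
\]
By \eqref{eq:conc} and the moment bounds on $\Gamma$, the two error terms have average at most $C(\eps^2+m^{-1/2})\le C\eps^2$. Lemma~\ref{lem:virtual} gives $\T_k\le d_k^*+C\eps$.

{\em Step 4: Deviations.} Let link $k$ use any local policy. By concavity, $\sigma_k(t)\le\frac1n\sum_ip_k(t,i)/Y_k(t,i)$. We also have $\sigma_k(t)\le C$. Hence
\[
\langle\sigma_k\rangle\le\frac{(1+2/m)p_k^*}{(1-\eps)J_k^*}+C\big\langle\mathbf 1\{J_k<(1-\eps)J_k^*\}\big\rangle\le s_k^*+C\eps,
\]
where the last step uses \eqref{eq:conc} and Markov's inequality. Lemma~\ref{lem:single} gives $\T_k\ge d_k^*-C\eps$. This bound applies to Algorithm~\ref{alg:obl} itself, so both assertions follow.

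\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
Fix the local policies of all links $j\ne k$. The energy requested by link $k$ satisfies
\begin{equation}\label{eq:request}
u(t)=\frac{s_k(t)}n\sum_{i=0}^{n-1}\widehat Y(t,i)\le\frac{s_k(t)}n\sum_{i=1}^{n}\widehat Y(t,i)+\frac{CM}n .
\end{equation}
Define
\[
V(t)=\frac1n\sum_{i=1}^n\Big[\Big(N_k+\sum_jL_{kj}p_j(t,i)\Big)\wedge M\Big],\qquad z_1(t)=u(t)-s_k^*V(t).
\]
Then $|z_1(t)|\le CM$.

{\em Step 1: The neighbors cannot follow link $k$.} We claim that
\begin{equation}\label{eq:hide}
\E[z_1(t)\mid\F_{t-W}]\le C\eps^2\qquad(t\ge W).
\end{equation}
Condition on $\F_{t-W}$. Over frames $t-W,\dots,t$, record all fading, arrivals, harvests, private randomization and observations $Y_j$. These determine every action, and hence $z_1(t)$. Let $\mathbb P$ be their law. Let $\mathbb P^\circ$ be their law under the same policies when, during these frames, the term $L_{jk}H_{jk}p_k$ is deleted from $J_j$ for every $j\ne k$.

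For $J\ge J^\circ>0$, the relative entropy of the law of $\Gamma J$ with respect to that of $\Gamma J^\circ$ is
\[
m\Big(\frac J{J^\circ}-1-\log\frac J{J^\circ}\Big)\le\frac m2\Big(\frac J{J^\circ}-1\Big)^2 .
\]
Algorithm~\ref{alg:track} has $p_k\le CM$. At receiver $j$, therefore, $J/J^\circ-1\le CML_{jk}$, whatever the other powers are. All other conditional laws are the same under $\mathbb P$ and $\mathbb P^\circ$. The chain rule gives
\begin{equation}\label{eq:KL}
D(\mathbb P\,\|\,\mathbb P^\circ)\le C(W+1)nmM^2\sum_jL_{jk}^2\le C\eps^{-6}nm\eta\le C\eps^8 .
\end{equation}

Under $\mathbb P^\circ$, the other links receive no input from link $k$ during these frames. Consequently, the following four objects are independent: their powers in frame $t$, the target $s_k(t)$, the vector $(H_{kj}(t))_j$, and the vector $(\Gamma_k(t,i))_i$. The target has the same law under $\mathbb P^\circ$ as under $\mathbb P$, since the virtual controller does not use the interference.

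The factors $H_{kj}$ and $\Gamma_k$ have mean one, and $a\mapsto a\wedge M$ is concave. Jensen's inequality gives $\frac1n\sum_{i=1}^n\E^\circ\widehat Y(t,i)\le\E^\circ V(t)$. By \eqref{eq:request} and Lemma~\ref{lem:virtual},
\[
\E^\circ z_1(t)\le CM\big(e^{-1/\eps}+1/n\big)\le C\eps^2 .
\]
By Pinsker's inequality and \eqref{eq:KL}, passing from $\mathbb P^\circ$ to $\mathbb P$ changes this expectation by at most $CM\eps^4=C\eps^2$. This proves \eqref{eq:hide}.

{\em Step 2: Link $k$ can afford to follow the neighbors.} For every $j$ and all $a\le b$, \eqref{eq:battery} implies
\[
\sum_{t=a}^bP_j(t)\le N_j^E+\sum_{t=a}^b\big(X_j(t)+P_{j,ac}(t)\big).
\]
Also, $V(t)\le N_k+\sum_jL_{kj}P_j(t)$, and $s_k^*J_k^*=P_k^0+\overline X_k$. It follows that \eqref{eq:window} holds with
\begin{align*}
B&=s_k^*\sum_jL_{kj}N_j^E,\\
y(t)&=P_k^0-s_k^*\sum_jL_{kj}P_j^0+s_k^*\sum_jL_{kj}P_{j,ac}(t),\\
z(t)&=z_1(t)+s_k^*\sum_jL_{kj}\big(X_j(t)-\overline X_j\big)-\big(X_k(t)-\overline X_k\big).
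\end{align*}
The first inequality of Assumption~\ref{ass:balance} gives $y(t)\ge0$. The neighbors' grid constraints \eqref{eq:grid} give $\sum_{t<T}y(t)\le TP_k^0$. By \eqref{eq:hide}, we may take $\theta=C\eps^2$ and $Z=C\eps^{-2}$.

Choose $\ell=\lceil\eps^{-10}\rceil$. Then $C_0+2\ell Z\le\eps^{-13}$ for $\eps\le\eps_0$, so the second inequality of Assumption~\ref{ass:balance} supplies the required storage. Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:vsmall}
\langle v\rangle\le C\eps^2 .
\end{equation}

{\em Step 3: The tracking errors telescope.} Fix a frame and omit $t$. Put $a=h_ks_k$. Convexity of $x\mapsto\log(1+ae^x)$ gives
\[
\log\Big(1+a\frac{\widehat Y(i-1)}{Y_k(i)}\Big)\ge\log(1+a)+\frac a{1+a}\log\frac{\widehat Y(i-1)}{Y_k(i)} .
\]
Moreover,
\[
\sum_{i=1}^n\log\frac{\widehat Y(i-1)}{Y_k(i)}=\log\frac M{\widehat Y(n)}-\sum_{i=1}^n\Big[\log\frac{Y_k(i)}M\Big]^+\ge-\sum_{i=1}^n\frac{Y_k(i)}M .
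\]
Let $v(t,i)$ be the unmet power in slot $i$, so that $v(t)=\frac1n\sum_iv(t,i)$. It lowers the rate of that slot by at most $h_kv(t,i)/Y_k(t,i)$. Thus $R_k(t)\ge\log(1+h_k(t)s_k(t))-e(t)$, where
\[
e(t)=\frac1n\sum_{i=1}^n\Big(\frac{Y_k(t,i)}M+\frac{h_k(t)v(t,i)}{Y_k(t,i)}\Big).
\]
Both $J_k(t,i)$ and $v(t,i)$ are determined before $\Gamma_k(t,i)$ is drawn. Using $H_{kj}\le C_0$, \eqref{eq:avg} and \eqref{eq:vsmall}, we obtain $\langle e\rangle\le C/M+C\langle v\rangle\le C\eps^2$. Lemma~\ref{lem:virtual} now gives $\T_k\le d_k^*+C\eps$.

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}
Apply the construction in the proof of Theorem~\ref{thm:lower} to $\Pi$. Inequalities \eqref{eq:sigma} and \eqref{eq:hyper} remain valid under the total power constraint, and they do not use Assumption~\ref{ass:bind}.

The truncated powers are bounded. By the proof of Lemma~\ref{lem:identity}, the largest eigenvalue of $G^{1/2}\diag(\hat p_k/J_k^G(\hat p))G^{1/2}$ is therefore at most a fixed number less than one. The same holds for its average $G^{1/2}\diag(b)G^{1/2}$. Hence
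\[
q=\diag(b)\sum_{i\ge0}\big(G\diag(b)\big)^iN
\]
is a finite nonnegative vector, and it satisfies $q_k/J_k^G(q)=b_k$. For this $q$, \eqref{eq:hyper} gives $N^\top q\le N^\top\bar P\le N^\top P^0$.

For a small $x>0$, define
\[
P_k'=(1-x)\big(q_k\wedge x^{-1}\big)+xP_k^0,\qquad s_k'=\frac{P_k'}{N_k+(LP')_k}.
\]
Then $N^\top P'\le N^\top P^0$ and $s_k'\ge x^2/C$. All but at most $CxK$ links have $q_k\le1/x$. These links satisfy $P_k'/J_k^G(P')\ge(1-Cx)b_k$, and so $s_k'+e_k\ge(1-Cx)\bar\sigma_k$, where
\[
e_k=[\bar\sigma_k-b_k]^++\big|s_k'-P_k'/J_k^G(P')\big|,\qquad\sum_ke_k\le CK(\Delta+x^{-2}\delta).
\]
Two applications of \eqref{eq:dcont} give $d_k(s_k')\le d_k(\bar\sigma_k)+Cx+Cx^{-2}e_k$ for these links. For the remaining links we use $d_k\le C$. By Lemma~\ref{lem:single},
\[
\frac1K\sum_k\big[d_k(s_k')-\T_k(\Pi)\big]^+\le Cx+Cx^{-4}\eps .
\]

With budgets $P'$, Assumption~\ref{ass:basic} holds with $2C_0/x$ in place of $C_0$. Assumption~\ref{ass:balance} holds by Remark~\ref{rem:balance}. For small $\eps$, Theorem~\ref{thm:safe} shows that every $\rho$-equilibrium has $\T_k(\Omega)\le d_k(s_k')+\rho+C'\eps$, where $C'$ depends only on $C_0$ and $x$. Choose first $x$ and then $\eps_1$ small enough.

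\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}
Vectors in this appendix are indexed by groups. Choose $x$ with $x^\top Ux<0$. For positive $p$ put $\phi_a(p)=p_a/(Up)_a$. For small $\tau>0$ define
\[
p^\pm=\mathbf 1\pm\tau x,\qquad b=\tfrac12\big(\phi(p^+)+\phi(p^-)\big),\qquad g=U\mathbf 1 .
\]
The first-order terms cancel, so $b-\phi(\mathbf 1)=O(\tau^2)$. Identity \eqref{eq:identity}, with $N=0$, $G=U$ and $q=\mathbf 1$, gives
\[
\sum_ag_a^2\big(b_a-\phi_a(\mathbf 1)\big)\ge-\tau^2x^\top Ux>0 .
\]
The matrix $\diag(\phi(\mathbf 1))U$ has the simple Perron eigenvalue $1$, with right eigenvector $\mathbf 1$ and left eigenvector $g$. So the Perron eigenvalue of $\diag(b)U$ is
\[
\varrho=1+\frac{\sum_ag_a^2\big(b_a-\phi_a(\mathbf 1)\big)}{\sum_ag_a}+O(\tau^4),
\]
which exceeds $1$ for small $\tau$. Fix such a $\tau$, and let $p^*$ be a positive right eigenvector for $\varrho$. Then $\phi(p^*)=b/\varrho<b$ in every coordinate. Since $\phi$ is invariant under scaling, we may rescale $p^\pm$ so that $p^\pm\le p^*$.

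Give each link of group $a$ the grid budget $p_a^*$, no harvester and no fading. Choose a common noise level $N_0>0$ so small that the strict inequalities persist when $\phi_a(p)$ is replaced by $\psi_a(p)=p_a/(N_0+(Up)_a)$. Next choose a common direct gain $h>0$ so small that there are numbers $\lambda_a$ and $\kappa>0$ with
\[
\log\big(1+h\psi_a(p^*)\big)<\lambda_a<\lambda_a+2\kappa<\tfrac12\sum_\pm\log\big(1+h\psi_a(p^\pm)\big)\qquad\text{for all }a .
\]
For a link $k$ in group $a$, let $A_k\equiv\lambda_a$, $N_k^Q=2\lambda_a$ and $f_k(q)=q/\lambda_a$. Assumption~\ref{ass:basic} holds with a constant $C_0$ that is independent of $\nu$, $n$ and $m$.

As $\nu\to\infty$, we have $s_k^*\to\psi_a(p^*)<(e^{\lambda_a}-1)/h$. Fix a number $s_a^\circ$ strictly between these two values. By the last paragraph of Appendix~\ref{app:single}, $d_k(s_a^\circ)>1$. For large $\nu$ we have $s_k^*\le s_a^\circ$. Hence Assumption~\ref{ass:bind} holds, and $d_k^*\ge d_k(s_a^\circ)\ge1+2c_1$ for a constant $c_1>0$.

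Let all links use $p^+$ in the odd slots and $p^-$ in the even slots. This schedule respects the budgets. The level $J_k$ at a link of group $a$ is at most $N_0+(Up^\pm)_a$, so
\[
R_k(t)\ge\lambda_a+2\kappa-\frac1n\sum_i|\Gamma_k(t,i)-1| .
\]
Thus $R_k(t)\ge\lambda_a+\kappa$ except with probability at most $1/(\kappa\sqrt m)$. After $\lceil\lambda_a/\kappa\rceil$ consecutive frames with this rate, the queue equals $\lambda_a$. Therefore $\T_k\le1+O(m^{-1/2})$, which is at most $d_k^*-c_1$ for large $m$. The final assertion follows from Theorem~\ref{thm:exist}.

\end{document}
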